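\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nats}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Ts}{\mathcal{T}}
\newcommand{\Qmu}{\mathcal{Q}_{\bar{\mu}}}
\newcommand{\Mt}{\mathfrak{M}(\tau)}
\newcommand{\et}{\tilde{\eta}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\sat}{\operatorname{sat}_{\bar{u}}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand*{\tr}{^{\mathsf{T}}}

\title{\bf A Short Proof of Regional Exponential Stability under\\
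Actuator Saturation and Multi-Rate Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regional stability of a linear plant with saturating actuators is revisited.
The plant is driven by a model-based controller, and the blocks of its state
are sampled asynchronously, with intersample times between known positive
bounds. Ferrante, Sanfelice, and Tarbouriech proved that, when two families of
matrix inequalities are feasible, the closed loop is exponentially stable and a
sublevel set of a clock-dependent Lyapunov function lies in the basin of
attraction. A simpler proof of this theorem is given, with the same hypotheses
and conclusions. Specifically, we show that the matrix inequalities add up to
one scalar differential inequality that is valid on the whole state space. An
integrating factor then yields invariance and decay at once. The local sector
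condition, the set inclusion lemma, and the regional Lyapunov theorem of the
original proof are not needed. The argument is illustrated in an example.
\end{abstract}

\section{Introduction}
Digital control loops often receive measurements at irregular instants, and a
large body of work is devoted to their stability; see the survey
\cite{hetel}. When several sensors are involved, each may run on its own clock,
which leads to the multi-rate models studied, e.g., in \cite{moarref}. The gaps
between samples can be filled by running a model of the plant in the
controller, as done in \cite{montestruque}.

Bounded actuators raise a second difficulty, since in general only a region of
the state space can be stabilized. A standard tool for estimating this region
is the generalized sector condition of \cite{gomes,nested}. For a single
aperiodic sampler, estimates are obtained through an input delay model in
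\cite{fridman}, through looped functionals in \cite{seuret}, and through
invariant sets in \cite{huff}.

Saturation and asynchronous sampling are treated together by Ferrante,
Sanfelice, and Tarbouriech in \cite{fst18,fst}. Their main result
\cite[Theorem~1]{fst} certifies exponential stability, with an estimate
$\{V\leq\bar\mu\}$ of the basin of attraction, by means of matrix inequalities.
The only proof we are aware of is the one in \cite{fst}, and it proceeds by
localization. The sector condition is invoked on a polyhedron
\cite[Lemma~2]{fst}, and the set $\{V\leq\bar\mu\}$ is shown to lie over that
polyhedron \cite[Lemma~3]{fst}. An S-procedure proves that $V$ decreases there.
A regional Lyapunov theorem \cite[Theorem~A.1]{fst} concludes, by first
confining solutions to $\{V\leq\bar\mu\}$ and then integrating the decrease
condition.

The purpose of this paper is to prove the same theorem without localization.
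The argument has two steps:
\begin{itemize}
\item Evaluating the matrix inequalities at explicit vectors, we obtain
\[
\dot V\leq -cV+\rho(x)\,(V-\bar\mu)
\]
at \emph{every} state $x$, where $c>0$ and $\rho(x)\geq 0$ is a weighted sum of
the amounts by which the commanded inputs exceed their limits.
\item This inequality is affine in $V$ and holds wherever the solution goes.
Hence, if $V$ starts at a value $V_0\leq\bar\mu$, one integrating factor gives
$V\leq e^{-ct}V_0$. Invariance of $\{V\leq\bar\mu\}$ is a consequence of this
estimate and does not have to be established beforehand.
\end{itemize}

The model, the matrix inequalities, and the function $V$ are those of
\cite{fst}. Inequalities of the above shape are not new either. They are
related to Zubov's equation \cite{zubov}, and they appear in sum-of-squares
estimates of basins of attraction, where the multiplier is searched for
numerically \cite{tan,valmorbida}. Likewise, deducing invariance from a linear
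differential inequality is the principle behind exponential barrier
certificates \cite{kong,dai} and Darboux inequalities \cite{platzer}. Our
contribution is the observation that the conditions of \cite{fst} already
contain such a multiplier, in closed form. No result of \cite{fst} or of hybrid
Lyapunov theory is used below. The only external fact needed is that a
differential equation with globally Lipschitz right-hand side has a unique
solution, defined for all time, from each initial point.

\subsection{Notation}
We write $\Nats=\{0,1,2,\dots\}$. The sets $\mathbb{S}^n_+$ and
$\mathbb{D}^n_+$ consist of the symmetric, respectively diagonal, positive
definite $n\times n$ matrices, and $\prec$, $\preceq$ refer to the usual order
on symmetric matrices. For a matrix $M$, $M_{(i)}$ is its $i$-th row,
$M_{(i)}\tr$ is the transpose of that row, and $\He(M)=M+M\tr$. Block-diagonal
matrices are formed with $\oplus$, and $\star$ marks blocks determined by
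symmetry. The identity matrix is $\Id_n$, the vector of ones is $\mathbf{1}_n$,
and $(x,y)$ is the column obtained by stacking $x$ and $y$. Finally, $|x|$ is
the Euclidean norm and $|x|_\A$ is the distance from $x$ to a set $\A$.

\subsection{Preliminaries on Hybrid Systems}
We use the solution concept of \cite{goebel} for a system
\begin{equation}\label{eq:H}
\dot x=f(x),\quad x\in\Cs,\qquad\qquad x^+\in G(x),\quad x\in\Ds.
\end{equation}
A solution $\phi$ is indexed by the elapsed time $t$ and the number of jumps
$j$. Its domain $\dom\phi$ is a finite or infinite union of sets
$[t_j,t_{j+1}]\times\{j\}$ with $0=t_0\leq t_1\leq\cdots$, where the last
interval, if there is one, may be open on the right or unbounded. It starts in
$\Cs\cup\Ds$. On each interval of positive length, $\phi(\cdot,j)$ is locally
absolutely continuous, stays in $\Cs$ (a closed set in this paper), and solves
the differential equation. At each jump, $\phi(t_{j+1},j)\in\Ds$ and
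$\phi(t_{j+1},j+1)\in G(\phi(t_{j+1},j))$. We call $\phi$ \emph{maximal} when
it has no proper extension and \emph{complete} when its domain is unbounded.

\section{Problem Formulation}
\subsection{System description}
Let $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and $K\in\R^{m\times n}$.
Between samples, the plant state $x_p$ and the controller state $\eta$ of
\cite{fst} obey
\[
\dot x_p=Ax_p+Bu,\qquad \dot\eta=A\eta+Bu,\qquad u=\sat(K\eta),
\]
where $\sat$ clips the $i$-th entry of its argument to $[-\bar u_i,\bar u_i]$,
with $\bar u_i>0$. Both states are split into $q$ blocks of sizes
$n_1,\dots,n_q$. When the block $x_p^{(i)}$ is sampled, its value overwrites
$\eta^{(i)}$. The time between two successive samples of this block lies in
$[T_1^{(i)},T_2^{(i)}]$, where $0<T_1^{(i)}\leq T_2^{(i)}$.

\subsection{Hybrid modeling}
Let $\et\coloneqq x_p-\eta$, and let $\tau_i$ be the time left until the next
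sample of block $i$. The closed loop is system \eqref{eq:H} with state
$x=(x_p,\et,\tau)$ and data
\[
\Ts\coloneqq\prod_{i=1}^q[0,T_2^{(i)}],\qquad
\Cs\coloneqq\R^{2n}\times\Ts,\qquad
\Ds\coloneqq\{x\in\Cs\colon \tau_i=0\text{ for some }i\},
\]
\[
f(x)\coloneqq\big(Ax_p+B\sat(K(x_p-\et)),\ A\et,\ -\mathbf{1}_q\big).
\]
The points of $G(x)$ are obtained from $x$ by choosing one index $i$ with
$\tau_i=0$, setting $\et^{(i)}$ to zero, and setting $\tau_i$ to any value in
$[T_1^{(i)},T_2^{(i)}]$. This is system (11) of \cite{fst}, written with the
saturation in place of the deadzone. From now on, \eqref{eq:H} refers to these
data. Since $\Ds\cup G(\Ds)\subset\Cs$, all solutions take values in $\Cs$.

The next lemma collects what is needed about time domains.

\begin{lemma}\label{lem:time}
Let $\nu\coloneqq\sum_{i=1}^q1/T_1^{(i)}$. Each maximal solution $\phi$ to
\eqref{eq:H} is complete and satisfies
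\begin{equation}\label{eq:count}
j\leq q+\nu t\qquad\forall (t,j)\in\dom\phi.
\end{equation}
\end{lemma}
\begin{proof}
Successive resets of $\tau_i$ are at least $T_1^{(i)}$ apart, so at most
$1+t/T_1^{(i)}$ of them occur in $[0,t]$. Summing over $i$ gives
\eqref{eq:count}. Since $f$ is globally Lipschitz and $\Cs$ is closed, a
solution with bounded domain extends continuously to the right endpoint of its
last interval, with a value in $\Cs$. From there it can jump if some timer is
zero, and flow otherwise. Hence it is not maximal.
\end{proof}

\begin{remark}
Bound \eqref{eq:count} replaces $j\leq q+t/\min_iT_1^{(i)}$, which is stated in
\cite[(12)]{fst} but can fail for $q\geq 2$. Indeed, if $q=2$, all sampling
bounds equal $1$, and both timers start at zero, then the domain of a maximal
solution contains $(k,2k+2)$ for every $k\in\Nats$. The correction affects only
the values of the constants in the proof of \cite[Theorem~1]{fst}, not the
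statement.\hfill$\circ$
\end{remark}

The set to be stabilized is $\A\coloneqq\{0\}\times\Ts\subset\Cs$, so that
$|x|_\A=|(x_p,\et)|$ on $\Cs$. As in \cite{fst}, stability is understood in the
following sense.

\begin{definition}[Exponential stability \cite{teel}]\label{def:es}
The set $\A$ is exponentially stable for \eqref{eq:H} if, for some
$\kappa,\lambda,\mu>0$, each maximal solution $\phi$ with
$|\phi(0,0)|_\A\leq\mu$ is complete and obeys
\begin{equation}\label{eq:es}
|\phi(t,j)|_\A\leq\kappa e^{-\lambda(t+j)}|\phi(0,0)|_\A
\qquad\forall(t,j)\in\dom\phi.
\end{equation}
The basin of attraction of $\A$ consists of the points from which all maximal
solutions are complete and converge to $\A$.
\end{definition}

\section{Lyapunov-Based Stability Analysis}
The hypotheses of \cite[Theorem~1]{fst}, namely conditions (17) and (22)
therein, are the following.

\begin{assumption}\label{as:lmi}
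There exist $W\in\mathbb{S}^n_+$, $R_i\in\mathbb{S}^{n_i}_+$ and $\sigma_i>0$
for $i=1,\dots,q$, $S\in\mathbb{D}^m_+$, $Z,J\in\R^{m\times n}$, and
$\bar\mu>0$ such that, with
$R(\tau)\coloneqq\bigoplus_{i=1}^qe^{\sigma_i\tau_i}R_i$ and
$\Sigma\coloneqq\bigoplus_{i=1}^q\sigma_i\Id_{n_i}$,
\begin{equation}\label{eq:lmi1}
\begin{bmatrix}
W&0&Z_{(i)}\tr\\
\star&R(0)&J_{(i)}\tr\\
\star&\star&\bar u_i^2/\bar\mu
\end{bmatrix}\succeq0\qquad\forall i\in\{1,\dots,m\},
\end{equation}
\begin{equation}\label{eq:lmi2}
\Mt\coloneqq\begin{bmatrix}
\He((A+BK)W)&-BK&BS-WK\tr-Z\tr\\
\star&\He(R(\tau)A)-\Sigma R(\tau)&K\tr-J\tr\\
\star&\star&-2S
\end{bmatrix}\prec0\quad\forall\tau\in\Ts.
\end{equation}
\end{assumption}

The associated Lyapunov function and estimate of the basin of attraction are
\begin{equation}\label{eq:V}
V(x)\coloneqq x_p\tr W^{-1}x_p+\et\tr R(\tau)\et,\qquad
\Qmu\coloneqq\{x\in\Cs\colon V(x)\leq\bar\mu\}.
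\end{equation}
The matrices $R(\tau)\succ0$ and $\Mt\prec0$ depend continuously on $\tau$, and
$\Ts$ is compact. We can therefore fix $c,c_1,c_2>0$ such that, for all
$x\in\Cs$,
\begin{equation}\label{eq:const}
\Mt\preceq-c\,\big(W\oplus R(\tau)\oplus0\big),\qquad
c_1|x|_\A^2\leq V(x)\leq c_2|x|_\A^2.
\end{equation}

The following lemma merges \eqref{eq:lmi1} and \eqref{eq:lmi2} into a single
inequality.

\begin{lemma}\label{lem:global}
Let Assumption~\ref{as:lmi} hold. Then, there is a continuous function
$\rho\colon\Cs\to[0,\infty)$ such that
\begin{equation}\label{eq:global}
\langle\nabla V(x),f(x)\rangle\leq-cV(x)+\rho(x)\big(V(x)-\bar\mu\big)
\qquad\forall x\in\Cs.
\end{equation}
\end{lemma}
\begin{proof}
Given $x\in\Cs$, let $v\coloneqq K(x_p-\et)$, $u\coloneqq\sat(v)$, and
\[
p\coloneqq W^{-1}x_p,\qquad s\coloneqq S^{-1}(u-v),\qquad
w\coloneqq Zp+J\et,\qquad \zeta\coloneqq(p,\et,s).
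\]
Since $S\in\mathbb{D}^m_+$, either $s_i=0$, or $|u_i|=\bar u_i$ and $s_i$ has
the sign opposite to that of $u_i$. In both cases,
\begin{equation}\label{eq:sign}
s_iu_i=-\bar u_i|s_i|.
\end{equation}
Write $\Mt=\He(N)$, where
\[
N\coloneqq\begin{bmatrix}
(A+BK)W&-BK&BS\\
0&R(\tau)A-\frac12\Sigma R(\tau)&0\\
-KW-Z&K-J&-S
\end{bmatrix},\qquad
N\zeta=\begin{bmatrix}
Ax_p+Bu\\ \big(R(\tau)A-\frac12\Sigma R(\tau)\big)\et\\ -u-w
\end{bmatrix}.
\]
The first two blocks of $N\zeta$ contribute
$2p\tr(Ax_p+Bu)+2\et\tr R(\tau)A\et-\et\tr\Sigma R(\tau)\et$ to
$\zeta\tr\Mt\zeta=2\zeta\tr N\zeta$, and this is
$\langle\nabla V(x),f(x)\rangle$. Hence, by \eqref{eq:const} and
\eqref{eq:sign},
\begin{equation}\label{eq:a}
\langle\nabla V(x),f(x)\rangle=\zeta\tr\Mt\zeta+2s\tr(u+w)
\leq-cV(x)+2\sum_{i=1}^m|s_i|\big(|w_i|-\bar u_i\big).
\end{equation}
Next, evaluate the quadratic form in \eqref{eq:lmi1} at
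$(p,\et,\pm\bar\mu/\bar u_i)$. Because $R(0)\preceq R(\tau)$, this gives
$V(x)\pm2\bar\mu w_i/\bar u_i+\bar\mu\geq0$, that is,
\begin{equation}\label{eq:b}
2\big(|w_i|-\bar u_i\big)\leq\frac{\bar u_i}{\bar\mu}\big(V(x)-\bar\mu\big).
\end{equation}
Substituting \eqref{eq:b} into \eqref{eq:a} proves \eqref{eq:global} with
$\rho(x)\coloneqq\bar\mu^{-1}\sum_{i=1}^m\bar u_i|s_i|$.
\end{proof}

\begin{remark}
The identity in \eqref{eq:a} is the S-procedure computation of \cite{fst}, and
\eqref{eq:sign} is the elementary fact behind the sector condition of
\cite{gomes,nested}. The proofs differ in how they treat the term
$2s\tr(u+w)$. In \cite{fst} it is discarded, which is justified on the
polyhedron where $|w_i|\leq\bar u_i$ for all $i$. One must then show that
$\Qmu$ lies over this polyhedron and that solutions do not leave it. Here the
term is kept and bounded by a multiple of $V-\bar\mu$, so neither question
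arises.\hfill$\circ$
\end{remark}

The main result of \cite{fst} now follows by integration.

\begin{theorem}[Exponential stability {\cite[Theorem~1]{fst}}]\label{thm:main}
Let $K\in\R^{m\times n}$ be such that Assumption~\ref{as:lmi} holds. Then, $\A$
is exponentially stable for \eqref{eq:H} and its basin of attraction contains
$\Qmu$. More precisely, each maximal solution $\phi$ with $\phi(0,0)\in\Qmu$ is
complete and satisfies \eqref{eq:es} with
\[
\lambda=\frac{c}{2(1+\nu)},\qquad\kappa=e^{\lambda q}\sqrt{c_2/c_1},
\]
where $c,c_1,c_2$ are as in \eqref{eq:const} and $\nu$ is as in
Lemma~\ref{lem:time}.
\end{theorem}
\begin{proof}
Let $\phi$ be a maximal solution with $V_0\coloneqq V(\phi(0,0))\leq\bar\mu$,
and set
\[
\delta(t,j)\coloneqq V(\phi(t,j))-e^{-ct}V_0.
\]
Then $V(\phi)-\bar\mu\leq\delta$. Since $\rho\geq0$, Lemma~\ref{lem:global}
gives $\dot\delta\leq(\rho(\phi)-c)\,\delta$ during flows. On the $j$-th
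interval of $\dom\phi$, the function
\[
t\mapsto\delta(t,j)\exp\Big(\int_{t_j}^t\big(c-\rho(\phi(r,j))\big)\,dr\Big)
\]
is therefore nonincreasing, so $\delta$ stays nonpositive if it starts
nonpositive. A jump does not increase $\delta$: it sets to zero the nonnegative
term of $V$ that corresponds to one block $\et^{(i)}$, and leaves the other
terms unchanged. As $\delta(0,0)=0$, induction on $j$ yields $\delta\leq0$ on
$\dom\phi$.

By Lemma~\ref{lem:time}, $\phi$ is complete and
$\lambda(t+j)\leq ct/2+\lambda q$. Thus $\delta\leq0$ and \eqref{eq:const} give
\[
|\phi(t,j)|_\A\leq\sqrt{c_2/c_1}\,e^{-ct/2}|\phi(0,0)|_\A
\leq\kappa e^{-\lambda(t+j)}|\phi(0,0)|_\A
\qquad\forall(t,j)\in\dom\phi.
\]
In particular, $\phi$ converges to $\A$. Finally, $\Qmu$ contains each
$x\in\Cs$ with $|x|_\A\leq\sqrt{\bar\mu/c_2}$, so Definition~\ref{def:es} is
met with $\mu=\sqrt{\bar\mu/c_2}$.
\end{proof}

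\section{Numerical Example}
The role of the multiplier $\rho$ can be seen on data that are checked by hand.
Take $n=m=q=2$, $A=B=\Id_2$, $K=-2\Id_2$, $\bar u=(1,1)$, and any sampling
bounds. Select $W=S=\Id_2$, $Z=2\Id_2$, $J=0$, $R_1=R_2=1$,
$\sigma_1=\sigma_2=5$, and $\bar\mu=1/4$. Up to a permutation of the
coordinates, each matrix in \eqref{eq:lmi1} equals
$\left[\begin{smallmatrix}1&2\\2&4\end{smallmatrix}\right]\oplus\Id_3\succeq0$,
and $-\Mt$ is the direct sum of the blocks
\[
\begin{bmatrix}2&-2&-1\\-2&\theta_i&2\\-1&2&2\end{bmatrix},\qquad
\theta_i\coloneqq3e^{5\tau_i}\geq3,\qquad i=1,2.
\]
Their leading principal minors $2$, $2\theta_i-4$, and $3\theta_i-8$ are
positive, so Assumption~\ref{as:lmi} holds. At the states with $x_p=(a,0)$,
$a\geq1/2$, and $\et=0$, one finds
\[
V(x)=a^2,\qquad\langle\nabla V(x),f(x)\rangle=2a(a-1),\qquad\rho(x)=4(2a-1).
\]
For $a\geq1$ the function $V$ does not decrease, so the last term in
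\eqref{eq:global} cannot be dropped. That term equals $(2a-1)(4a^2-1)$. It
vanishes at $a=1/2$, where $V=\bar\mu$, and it accounts for the growth of $V$
farther out.

\section{Conclusion}
A short proof of the regional exponential stability theorem of \cite{fst} was
given under the original hypotheses. The matrix inequalities were shown to
imply one differential inequality on the whole state space, and the theorem
followed from an integrating factor and a count of the jumps. The design
procedure of \cite[Section~4]{fst} uses the theorem only through its statement
and was not revisited. It would be of interest to know whether explicit
multipliers of the same kind exist for nested saturations \cite{nested}.

\end{document}
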